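\documentclass[3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\me}{\mathbb{E}}
\newcommand{\mf}{\mathbb{F}}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\mz}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ord}{\mathcal{O}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\stp}{st}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mydefinition}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproposition}{Proposition}
\newtheorem{mycorollary}{Corollary}

\begin{document}

\title{A Short Convergence Proof for the Non-Archimedean Interior Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work gives an elementary proof of the $O(ln^2|\log\varepsilon|)$ iteration bound of Fiaschi and Cococcioni for the non-Archimedean Interior Point Method (NA-IPM).
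Here $n$ is the number of variables of a convex quadratic program whose data may be infinite or infinitesimal, $l$ is the number of orders of magnitude to be resolved, and $\varepsilon$ is a real tolerance.
The proof has one invariant: every stage starts from a point which dominates the same optimal solution.
A single inequality bounds the Newton step and carries the invariant to the next stage, so neither the Transfer Principle nor any complexity theorem for real programs is needed.
As in the original argument, the steps are confined to a neighborhood of the central path.
The update between stages is made explicit and includes a real rescaling, and no part of the residual is discarded.
An example shows that the original pseudocode, read literally in exact arithmetic, need not converge.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Interior Point Methods (IPMs) are among the main tools of convex Quadratic Programming (QP).
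Their infeasible primal-dual variants are especially convenient, since they reduce the constraint violation and the duality gap together \cite{kmm,mehrotra}.
From a sufficiently large starting point, the basic path-following variant reaches accuracy $\varepsilon$ in $O(n^2|\log\varepsilon|)$ iterations \cite{zhang,wright}.

Lexicographic optimization leads to programs over fields larger than $\mr$, because objectives ranked by priority can be merged by means of infinitesimal weights.
Cococcioni, Pappalardo and Sergeyev \cite{cps} solved linear programs of this kind with the Simplex method.
Non-Archimedean fields also occur in lower bounds for IPMs \cite{abgj} and in recent existence results for QP \cite{plutenko}.
For an IPM they raise a specific difficulty: finitely many reductions by a real factor never turn a finite gap into an infinitesimal one.

Fiaschi and Cococcioni \cite{fc} addressed it with NA-IPM, which works in stages.
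Newton steps make the leading coefficient of the gap small, and then the small variables are lowered by one order of magnitude.
Their main result \cite[Theorem 2]{fc} states that $O(ln^2|\log\varepsilon|)$ iterations give $\varepsilon$-optimality on $l$ consecutive orders of magnitude.
Its proof, which appears to be the only one in the literature, goes through three lemmas and a corollary.
It transfers Lemma 6.7 and Theorem 6.2 of \cite{wright} to the non-Archimedean field, and applies them again at each stage after erasing the leading part of the residual.
The latter theorem needs a starting point which dominates a solution, and this is not checked for the updated points.

The present proof is organized around that condition.
One optimal solution is fixed throughout, and one inequality shows that it is at most $4n$ times the current iterate, entry by entry.
When the leading coefficient of a variable becomes very small, the corresponding optimal entry must therefore be zero or of lower order.
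Lowering that variable then preserves domination, and the next stage runs on the unchanged problem.
The same inequality bounds the Newton step, so the proof of the convergence theorem cites no external result.

All the data may be non-Archimedean, and neither strict complementarity nor a bounded optimal set is assumed.
Two points about the scope should be clear.
First, the result concerns the safeguarded scheme analyzed in the proof of \cite[Theorem 2]{fc}, with an update that also rescales the variable which is not lowered.
It does not concern the literal pseudocode \cite[Algorithm 3]{fc}, which can fail in exact arithmetic (Section \ref{sec:ex1}).
Second, the bound has an absolute constant once $\varepsilon$ is below a threshold depending on the instance; larger tolerances are covered by Corollary \ref{cor:all}.
The theorem of \cite{wright} used in \cite{fc} also ties $\varepsilon$ to the size of a solution, but the threshold here depends on its smallest nonzero leading coefficient as well.

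Several ingredients are borrowed.
The stages, and the idea of lowering variables so as to equalize the complementarity products, come from \cite{fc}.
The neighborhood and the auxiliary points in Lemmas \ref{lem:key} and \ref{lem:step} belong to the classical analysis \cite{kmm,zhang,wright}; see \cite{raghunathan} for a QP version.
Backing a predictor-corrector step with a safe one is in the spirit of \cite{spt}.
Bounding optimal entries by those of a central point is familiar from the identification of optimal partitions \cite{gulerye,vavasisye}, and successive solves at fixed accuracy recall iterative refinement \cite{wsg}.
The contribution is the observation that domination survives a change of order of magnitude, which reduces the theorem to a short induction.

Section \ref{sec:ipm} recalls the Newton step, and Section \ref{sec:numbers} collects the facts about non-Archimedean numbers.
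Section \ref{sec:naipm} describes the algorithm and proves the theorem.
Section \ref{sec:examples} gives two examples about its hypotheses, and Section \ref{sec:conclusions} concludes.

\section{Reviewing the Newton step for Quadratic Programming}
\label{sec:ipm}
Everything in this section holds over any ordered field.
Consider the problem
\begin{equation}
\min\; f(x)=\tfrac12x^TQx+c^Tx \qquad \text{s.t.}\quad Ax=b,\quad x\ge0,
\label{eq:QP}
\end{equation}
where $Q$ is symmetric positive semidefinite and the $m\times n$ matrix $A$ has full row rank.
For $z=(x,\lambda,s)$, define the residual and the duality measure by
\[
r(z)=(r_b,\,r_c)=(Ax-b,\;A^T\lambda+s-Qx-c),\qquad \mu=\frac{x^Ts}{n}.
\]
A \emph{primal-dual solution} is a point with $r(z)=0$, $(x,s)\ge0$ and $x^Ts=0$.
If $r(z)=r(z')$, then $A(x-x')=0$ and $s-s'=Q(x-x')-A^T(\lambda-\lambda')$. Therefore
\begin{equation}
r(z)=r(z')\quad\Longrightarrow\quad (x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0.
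\label{eq:mono}
\end{equation}
At a point with $(x,s)>0$, the Newton direction $\Delta z$ with centering parameter $\tfrac12$ solves the square linear system
\begin{equation}
r(z+\Delta z)=0,\qquad s_i\Delta x_i+x_i\Delta s_i=\tfrac12\mu-x_is_i\quad(i=1,\ldots,n).
\label{eq:newton}
\end{equation}
This system is nonsingular.
Indeed, a vector in its kernel has $\Delta s_i=-s_i\Delta x_i/x_i$, and $\Delta x^T\Delta s\ge0$ by \eqref{eq:mono}.
Thus $\Delta x=\Delta s=0$, and $\Delta\lambda=0$ by the rank assumption.

\section{Euclidean numbers}
\label{sec:numbers}

\subsection{Orders of magnitude in brief}
The Euclidean numbers $\me$ of Alpha Theory \cite{bdn} form an ordered field containing $\mr$ and a number $\alpha$ larger than every real.
No other property of $\me$ is used.
Put $\eta=1/\alpha$.
A \emph{monosemium} is a real coefficient times a power of $\alpha$.

An \emph{NA-QP problem} is a problem \eqref{eq:QP} over $\me$ whose data are finite sums of monosemia with integer exponents.
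Rational exponents reduce to this case on replacing $\alpha$ with $\alpha^{1/q}$, where $q$ is a common denominator.
After this normalization, consecutive orders of magnitude differ by the factor $\eta$, as in the update of \cite[Section 4.3]{fc}.
All computations are exact and take place in the subfield $\mf=\mr(\alpha)$ of rational functions of $\alpha$.

\begin{mydefinition}[Order of magnitude and leading coefficient]
Write a nonzero $\xi\in\mf$ as $(\psi+\iota)\alpha^k$, with $\psi\in\mr\setminus\{0\}$, $k\in\mz$ and $\iota$ infinitesimal or zero.
Then $\ord(\xi)=\alpha^k$ and $\lc(\xi)=\psi$.
\end{mydefinition}
\noindent Both functions are multiplicative.
The plain letter $O$ is reserved for asymptotic bounds.
If $\xi$ is not infinite, $\stp(\xi)$ denotes the real number infinitely close to it.

\begin{mylemma}
\label{lem:gap}
Let $\varepsilon>0$ be real, and let $\xi,t\in\mf$ satisfy $0\le\xi\le t$ and $t>0$.
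Suppose that $\xi=0$ or $\varepsilon<\lc(\xi)<1/\varepsilon$.
Then $\xi\le\ord(t)/\varepsilon$.
If moreover $\lc(t)\le\varepsilon$, then $\xi\le\eta\,\ord(t)/\varepsilon$.
\end{mylemma}
\begin{proof}
For $\xi\ne0$ one has $\xi<\ord(\xi)/\varepsilon$ and $\ord(\xi)\le\ord(t)$.
Equal orders imply $\lc(t)\ge\lc(\xi)>\varepsilon$, and different orders imply $\ord(\xi)\le\eta\,\ord(t)$.
\end{proof}

\subsection{How to choose a reference solution}
\label{sec:reference}

\begin{myproposition}
\label{prop:basic}
If an NA-QP problem has a primal-dual solution, then it has one with entries in $\mf$.
\end{myproposition}
\begin{proof}
Take a solution with the fewest nonzero entries in $(x,s)$.
Consider the linear system $r(z)=0$ with the other entries of $(x,s)$ fixed at zero.
A nonzero vector in its kernel would have a nonzero $(x,s)$-part, since $A$ has full row rank.
Moving along this vector or its opposite, until a positive entry first vanishes, would give a primal-dual solution with fewer nonzero entries.
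Hence the linear system has a unique solution, which lies in $\mf$ by Cramer's rule.
\end{proof}

From now on, fix a primal-dual solution $z^*=(x^*,\lambda^*,s^*)$ with entries in $\mf$.
Fix also an integer $p$ and a real number $0<\varepsilon_0\le1/(4n)$ such that:
\begin{itemize}
\item every nonzero entry $\xi$ of $(x^*,s^*)$ has $\ord(\xi)\le\alpha^p$ and $\varepsilon_0\le\lc(\xi)\le1/\varepsilon_0$;
\item every coefficient occurring in $A$, $b$, $c$, $Q$ has absolute value at most $1/\varepsilon_0$.
\end{itemize}
Such a choice always exists, because finitely many numbers are involved.
The algorithm receives $p$, which plays the role of the usual bound on the size of a solution.
Section \ref{sec:parameters} gives explicit values for data with integer coefficients.

\section{Non-Archimedean Interior Point Method}
\label{sec:naipm}
The method is given in Algorithm \ref{alg:main}.
Stage $j$ works at the order of magnitude $\omega=\eta^{j-1}\alpha^{2p}$.
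It starts from a point $z^0$ with $(x^0,s^0)>0$ and $x_i^0s_i^0=\mu^0=\omega/\varepsilon^2$ for all $i$.
A real number $\theta\in(0,1]$, initially $1$, records the fraction of the residual which is left.

A \emph{step} replaces $z$ by $z+\nu\Delta z$ and $\theta$ by $(1-\nu)\theta$, where $r(z+\Delta z)=0$ and $\nu\in(0,1)$ is real.
It preserves the identity $r(z)=\theta r(z^0)$.
The step is \emph{admissible} if it multiplies $\mu$ by at most $1-1/(300n^2)$ and the new point satisfies
\begin{equation}
(x,s)>0,\qquad x_is_i\ge\tfrac12\mu\quad(i=1,\ldots,n),\qquad \theta\mu^0\le\mu.
\label{eq:nbhd}
\end{equation}
These conditions describe the usual neighborhood $\mathcal N_{-\infty}(\tfrac12,1)$, and they hold at $z^0$.
The \emph{default step} uses the direction \eqref{eq:newton} and $\nu=1/(100n^2)$.
Any other admissible step, such as a longer one or a predictor-corrector one, may replace it.

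\begin{algorithm}[ht]
\caption{Safeguarded NA-IPM}
\label{alg:main}
\begin{algorithmic}[1]
\Procedure{NA-IPM}{$A$, $b$, $c$, $Q$, $\varepsilon$, $l$, $p$}
\State $x=s=\varepsilon^{-1}\alpha^p\ones$
\For{$j=1,\ldots,l$}
  \State $\omega=\eta^{j-1}\alpha^{2p}$, \quad $\lambda=0$, \quad $z^0=(x,\lambda,s)$, \quad $\theta=1$
  \While{$\mu>\varepsilon^5\omega$}
    \State take the default step, or any other admissible step
  \EndWhile
  \If{$j=l$}
    \State \Return $x,\lambda,s$
  \EndIf
  \For{$i=1,\ldots,n$} \Comment{update between stages}
    \State name the two variables $x_i,s_i$ as $u,v$, so that $\lc(u)\ge\lc(v)$
    \State $\psi=$ the point of $[\varepsilon,\,1/\varepsilon]$ closest to $5n\lc(u)$
    \State $u\leftarrow\psi\,\ord(u)$, \quad $v\leftarrow\eta\,\ord(v)/(\psi\varepsilon^2)$
  \EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The update does produce a starting point of the stated form.
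After admissible steps, $\theta\mu^0/2\le x_is_i\le n\mu^0$ with $\theta$ real and positive, so
\begin{equation}
\ord(x_is_i)=\omega.
\label{eq:order}
\end{equation}
Hence every updated product equals $\eta\omega/\varepsilon^2$.
Note also that, at every stage, the entries of $x^0$ and $s^0$ are monosemia with coefficients at most $\varepsilon^{-3}$.

\subsection{Convergence and complexity}
Call a stage \emph{dominating} if $x^*\le x^0$ and $s^*\le s^0$.
Lemma \ref{lem:key} gives the basic inequality for such a stage.
Lemma \ref{lem:step} deduces that the stage makes progress, and Lemma \ref{lem:update} that the next stage is dominating too.

\begin{mylemma}
\label{lem:key}
In a dominating stage, let the iterate $z$ satisfy \eqref{eq:nbhd}, and put $\bar z=\theta z^0+(1-\theta)z^*$. Then
\begin{equation}
\bar x^Ts+\bar s^Tx+(x-\bar x)^TQ(x-\bar x)\le2n\mu.
\label{eq:key}
\end{equation}
In particular, $x^*\le\bar x\le4nx$ and $s^*\le\bar s\le4ns$.
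\end{mylemma}
\begin{proof}
Since $r(\bar z)=\theta r(z^0)=r(z)$, Equation \eqref{eq:mono} shows that the left side of \eqref{eq:key} equals $x^Ts+\bar x^T\bar s$.
Domination gives $x^*\le\bar x\le x^0$ and $s^*\le\bar s\le s^0$.
For each $i$, one of $x_i^*,s_i^*$ is zero, so $\bar x_i\bar s_i\le\theta x_i^0s_i^0=\theta\mu^0\le\mu$.
This proves \eqref{eq:key}.
Its terms are nonnegative, so $\bar x_is_i\le2n\mu\le4nx_is_i$, and likewise $\bar s_ix_i\le4nx_is_i$.
\end{proof}

\begin{mylemma}
\label{lem:step}
Under the hypotheses of Lemma \ref{lem:key}, the default step is admissible.
\end{mylemma}
\begin{proof}
Write $w_i=x_is_i$ and
\[
g_i=s_i(\bar x_i-x_i^*),\qquad h_i=x_i(\bar s_i-s_i^*),\qquad G_i=s_i\Delta x_i+g_i,\qquad H_i=x_i\Delta s_i+h_i.
\]
As $r$ is affine, $r(\bar z+\Delta z)=0=r(z^*)$, so \eqref{eq:mono} gives $\sum_iG_iH_i/w_i\ge0$.
By \eqref{eq:newton},
\[
G_i+H_i=(g_i+h_i)-(w_i-\tfrac12\mu).
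\]
The numbers $g_i,h_i$ are nonnegative and their total is at most $2n\mu$, by Lemma \ref{lem:key}.
The numbers $w_i-\mu/2$ are nonnegative and their total is $n\mu/2$.
Consequently
\[
\sum_i\frac{G_i^2+H_i^2}{w_i}\le\sum_i\frac{(G_i+H_i)^2}{w_i}\le\frac2\mu\Big(4n^2\mu^2+\frac{n^2\mu^2}{4}\Big)=\frac{17}{2}n^2\mu,
\]
and for each $i$
\[
|\Delta x_i\Delta s_i|=\frac{|G_i-g_i|\,|H_i-h_i|}{w_i}\le\frac{G_i^2+H_i^2+g_i^2+h_i^2}{w_i}\le\Big(\frac{17}{2}+8\Big)n^2\mu\le\frac{\mu}{6\nu}.
\]
Let primes denote the values after the step. By \eqref{eq:newton} and the last bound,
\[
x_i's_i'=(1-\nu)w_i+\tfrac12\nu\mu+\nu^2\Delta x_i\Delta s_i=(1-\nu)w_i+t_i\nu\mu,\qquad \tfrac13\le t_i\le\tfrac23.
\]
Averaging gives $(1-\nu)\mu\le\mu'\le(1-\nu/3)\mu$.
The upper bound is the required decrease, and the lower bound gives $\theta'\mu^0\le\mu'$.
Furthermore,
\[
x_i's_i'\ge\tfrac12(1-\nu)\mu+\tfrac13\nu\mu=\tfrac12(1-\nu/3)\mu\ge\tfrac12\mu'>0.
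\]
Thus $x_i'$ and $s_i'$ have the same sign.
Both are positive, because $s_ix_i'+x_is_i'=(2-\nu)w_i+\nu\mu/2>0$.
\end{proof}

\begin{mylemma}
\label{lem:update}
If $\varepsilon<\varepsilon_0$, the stage which follows a dominating one is dominating.
\end{mylemma}
\begin{proof}
Consider a pair $u,v$ just before the update, and let $u^*,v^*$ be the corresponding entries of $z^*$.
Lemma \ref{lem:key} gives $u^*\le4nu$ and $v^*\le4nv$.

The first inequality implies $u^*\le5n\lc(u)\ord(u)$ and, by Lemma \ref{lem:gap}, $u^*\le\ord(u)/\varepsilon$.
Since $\psi\ge\min\{5n\lc(u),\,1/\varepsilon\}$, it follows that $u^*\le\psi\,\ord(u)$.

At the end of the stage $uv\le n\mu\le n\varepsilon^5\omega$.
By \eqref{eq:order}, $\lc(v)^2\le\lc(uv)\le n\varepsilon^5$, so $\lc(4nv)^2\le16n^3\varepsilon^5\le\varepsilon^2$.
Lemma \ref{lem:gap} and $\psi\le1/\varepsilon$ now give $v^*\le\eta\,\ord(v)/\varepsilon\le\eta\,\ord(v)/(\psi\varepsilon^2)$.
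\end{proof}

\begin{mytheorem}[NA-IPM convergence]
\label{theo:main}
Let an NA-QP problem have a primal-dual solution, and let $z^*$, $p$, $\varepsilon_0$ be as in Section \ref{sec:reference}.
For every integer $l\ge1$ and every real $0<\varepsilon<\varepsilon_0$, Algorithm \ref{alg:main} stops after at most
\[
l\,\big\lceil2100\,n^2|\log\varepsilon|\big\rceil=O(ln^2|\log\varepsilon|)
\]
steps. Its output has $(x,s)>0$, and:
\begin{itemize}
\item[(i)] every entry of $r_b$ and $r_c$ is a finite sum of monosemia whose coefficients are at most $\varepsilon$ in absolute value;
\item[(ii)] $x^Ts\le\varepsilon\,\eta^{l-1}\alpha^{2p}$;
\item[(iii)] $(x^*)^Ts+(s^*)^Tx\le\varepsilon\,\eta^{l-1}\alpha^{2p}$.
\end{itemize}
\end{mytheorem}
\begin{proof}
The first stage is dominating by the choice of $p$ and $\varepsilon_0$.
In a dominating stage all steps are admissible, by Lemma \ref{lem:step}, so after $k$ of them $\mu\le e^{-k/(300n^2)}\mu^0$.
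The stage ends when $\mu\le\varepsilon^5\omega=\varepsilon^7\mu^0$, hence within $\lceil2100n^2|\log\varepsilon|\rceil$ steps.
By Lemma \ref{lem:update} and induction, this holds for all $l$ stages.

At the end of the last stage $2n\mu\le\varepsilon^4\eta^{l-1}\alpha^{2p}$.
This gives (ii) and, by Lemma \ref{lem:key}, (iii).
Moreover $r(z)=\theta r(z^0)$, where $\theta$ is real and $\theta\le\mu/\mu^0\le\varepsilon^7$.
Recall that $\lambda^0=0$ and that $x^0,s^0$ consist of monosemia with coefficients at most $\varepsilon^{-3}$.
Thus each entry of $r(z^0)$ is a sum of at most $n+2\le1/\varepsilon$ terms, whose coefficients are bounded by $\varepsilon^{-4}$.
In each entry of $r(z)$, the coefficient of any power of $\alpha$ is therefore bounded by $\varepsilon^2$, which gives (i).
\end{proof}

Since $\alpha^{2p}$ is the initial order of $\mu$, statement (ii) says that the first $l-1$ monosemia of the gap vanish and the $l$-th has coefficient at most $\varepsilon$.
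Together with (i), this is the $\varepsilon$-satisfaction of the optimality conditions on $l$ monosemia asserted in \cite[Theorem 2]{fc}, with residuals measured entrywise as in \cite[Lemma 6]{fc}.
A default step costs $O(n^3)$ operations on Euclidean numbers.

\subsection{Considerations on the parameters}
\label{sec:parameters}
The threshold $\varepsilon_0$ does not have to be known.

\begin{mycorollary}
\label{cor:all}
For every real $0<\varepsilon\le\tfrac12$, a point with $(x,s)>0$ satisfying (i) and (ii) can be found in $O\big(ln^2(|\log\varepsilon|+|\log\varepsilon_0|)\big)$ steps, without knowledge of $\varepsilon_0$.
\end{mycorollary}
\begin{proof}
Run Algorithm \ref{alg:main} with the tolerances $\varepsilon'=\varepsilon,\varepsilon^2,\varepsilon^4,\ldots$ in turn.
Abandon a run if a default step is not admissible, or if its output fails (i) or (ii).
Admissible steps decrease $\mu$ by a fixed factor, so every run takes $O(ln^2|\log\varepsilon'|)$ steps.
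By Theorem \ref{theo:main}, a run with $\varepsilon'<\varepsilon_0$ succeeds.
The last run thus has $|\log\varepsilon'|\le\max\{|\log\varepsilon|,\,2|\log\varepsilon_0|\}$, and the bounds for the runs form a geometric progression.
\end{proof}

Suppose next that each entry of the data has exponents in $[-d,d]$ and integer coefficients whose absolute values sum to at most $L\ge1$.
The entries of the solution in Proposition \ref{prop:basic} are ratios of determinants of order at most $n+m\le2n$.
These determinants have exponents in $[-2nd,2nd]$ and integer coefficients bounded by $(2nL)^{2n}$.
Hence $p=4nd$ and $\varepsilon_0=(4nL)^{-2n}$ are valid choices.

\subsection{Lexicographic problems}
The next proposition is not needed for Theorem \ref{theo:main}.
It shows that, in the main application of \cite{fc}, the output is close to a true lexicographic optimum; compare \cite[Proposition 4]{fc}.
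The proof uses Hoffman's bound \cite{hoffman}: for a nonempty real polyhedron $P=\{y\ge0:My=q\}$, there is a constant $C$ such that $\operatorname{dist}(y,P)\le C\|My-q\|$ for all real $y\ge0$.

\begin{myproposition}
\label{prop:lex}
Let $A,b$ be real, and let $f=\sum_{k=1}^l\eta^{k-1}f_k$ with each $f_k(x)=\frac12x^TQ_kx+c_k^Tx$ real and convex.
Suppose that no entry of $(x^*,s^*)$ is infinite, and take $p=0$.
For $\varepsilon<\varepsilon_0$, the output of Algorithm \ref{alg:main} has $\stp(x)$ within distance $O(\varepsilon)$ of a lexicographic minimizer of $(f_1,\ldots,f_l)$ on $\{y\in\mr^n:Ay=b,\,y\ge0\}$.
The implied constant depends on the instance.
\end{myproposition}
\begin{proof}
First, $y^*=\stp(x^*)$ is a lexicographic minimizer.
Otherwise, take the least $k$ for which some feasible real $y$ has $f_j(y)=f_j(y^*)$ for $j<k$ and $f_k(y)<f_k(y^*)$.
Put $d=y-y^*$.
By induction on $j<k$, each $f_j$ is constant on the segment $[y^*,y]$: convexity excludes larger values, and the choice of $k$ excludes smaller ones.
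Hence $Q_jd=0$ and $c_j^Td=0$ for $j<k$.
The point $x'=x^*+d/2=(x^*-y^*/2)+y/2$ is feasible, and
\[
\stp\big(\alpha^{k-1}(f(x')-f(x^*))\big)=f_k(y^*+d/2)-f_k(y^*)<0.
\]
This contradicts $f(x')-f(x^*)\ge(Qx^*+c)^T(x'-x^*)=(s^*)^Tx'\ge0$.

Next, let $N=\{i:s_i^*\ne0,\ \ord(s_i^*)\ge\eta^{l-1}\}$ and
\[
P=\{y\in\mr^n:\ y\ge0,\ \ Ay=b,\ \ Q_ky=Q_ky^*\ (k=1,\ldots,l),\ \ y_i=0\ (i\in N)\}.
\]
Then $y^*\in P$.
For $y\in P$ one has $f(y)-f(y^*)=c^T(y-y^*)=(s^*)^T(y-y^*)$, which is zero or of order at most $\eta^l$.
It is also a real polynomial in $\eta$ of degree less than $l$, so it is zero.
Thus all points of $P$ are lexicographic minimizers.

Finally, \eqref{eq:key} gives $\theta s_i^0x_i\le2n\mu^0$, that is, $x_i\le2nx_i^0/\theta$.
So neither a stage nor an update raises $\ord(x_i)$, and $\stp(x)\ge0$ is defined.
At the output, $2n\mu\le\varepsilon^4\eta^{l-1}$ and $0\le\bar x-x^*\le\theta x^0\le\varepsilon^4\ones$.
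By \eqref{eq:key}, $x_i\le\varepsilon^3$ for $i\in N$, and $(x-\bar x)^TQ_k(x-\bar x)\le\varepsilon^4$ for every $k$.
Together with (i), these bounds show that $\stp(x)$ satisfies the equations of $P$ up to $O(\varepsilon)$.
Hoffman's bound completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: truncated directions}
\label{sec:ex1}
Corrector methods of Mehrotra type can fail without safeguards even on real linear programs \cite{cartis}.
The pseudocode \cite[Algorithm 3]{fc} meets a further obstacle, since it keeps only the leading monosemium of each entry of the starting point and of the directions.
Consider
\[
\min\;x_3\qquad\text{s.t.}\quad x_1=1+\eta,\quad x_2+x_3=1,\quad x\ge0,
\]
whose unique primal-dual solution is $x^*=(1+\eta,1,0)$, $\lambda^*=0$, $s^*=(0,0,1)$.

The initialization in \cite{fc} first produces $x=(1+\eta,\frac12,\frac12)$ and $s=(\frac34,\frac14,\frac54)$.
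Its centering shift and the truncation then give $x_1=\frac43$.
While $\stp(x_1)>1$, the truncated direction has the real negative entry $\Delta x_1=1-\stp(x_1)$.
The step length is a nonnegative monosemium not exceeding $0.99$, and the update of entries close to zero does not affect $x_1$.
By induction, every iterate has $\stp(x_1)>1$, and the coefficient of $\eta$ in $x_1$ is never positive.
The coefficient of $\eta$ in the residual $x_1-1-\eta$ therefore stays at most $-1$.

So the literal pseudocode does not converge on the second monosemium in exact arithmetic.
The example does not apply to the procedure in the proof of \cite[Theorem 2]{fc}, which erases small leading residuals, or to an implementation which rounds them to zero.

\subsection{Example 2: a tolerance above the threshold}
The lower bound on the leading coefficients of $z^*$ cannot be dropped from Theorem \ref{theo:main}.
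Let $\varepsilon<\frac14$, $n=1$, $c=Q=0$, $p=0$ and $l=2$, with the constraint $x=\varepsilon^6$, and use default steps only.
The first stage is dominating and ends with $\mu\ge\varepsilon^5/2$ and $x\le\theta/\varepsilon+\varepsilon^6\le2\varepsilon^6$.
Hence $s=\mu/x>1>x$, and the update makes $x$ infinitesimal while $s$ stays real.
In the second stage $\stp(\Delta x)=\varepsilon^6$, so $\Delta s$ is negative and infinite by \eqref{eq:newton}.
The default step is not admissible, and the procedure of Corollary \ref{cor:all} restarts with a smaller tolerance.

\section{Conclusions}
\label{sec:conclusions}
The $O(ln^2|\log\varepsilon|)$ bound for the safeguarded NA-IPM follows from inequality \eqref{eq:key}.
Within a stage it guarantees a real step of length $1/(100n^2)$.
Between stages it shows that the updated point still dominates the reference solution.
Besides the rules of an ordered field, the argument uses only the discreteness of the orders of magnitude.
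It assumes exact arithmetic, and the effect of fixed-length encodings of Euclidean numbers remains to be analyzed.

\end{document}
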